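\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bg}{\bar{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Clustering with Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-means clustering of a dataset that is split among the agents of a network. The $NK$-means algorithm of Kar and Swenson and its successors solve a penalized problem, and recover Lloyd's minima only in the limit of infinite penalty. We give a randomized algorithm, \emph{exact networked $K$-means}, that needs no such limit. It uses one exchange between neighbors per iteration, and its parameters are constants that do not depend on where the data points lie. Almost surely, all agents converge to the same Lloyd's minimum, and this point is a true local minimum of the centralized cost. Its expected cost exceeds that of the initial cluster heads by less than two percent. These results hold on time-varying networks and for all smooth, convex, coercive losses. For the $K$-means loss, distinct cluster heads converge geometrically, and the expected number of iterations in which the agents do not hold the partition of a local minimum is polynomial in the size of the problem, the mixing time of the network and the spread of the data.
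\end{abstract}

\section{Introduction}\label{sec:intro}

In sensor networks and similar systems, data is collected by many devices and is too large or too sensitive to be gathered in one place. Suppose that $M$ agents hold datasets $\cD_1,\dots,\cD_M$ in $\R^p$ and wish to divide their union into $K$ clusters. We are interested in \emph{single-loop} algorithms for this task. In each iteration of such an algorithm, an agent works on its own data and sends one short message to its neighbors. There is no coordinator, and no agent waits for a network-wide computation to finish.

Kar and Swenson \cite{KS} proposed an algorithm of this kind, $NK$-means, in which disagreement between neighbors is penalized with a weight $\rho$. They proved that it converges to a \emph{generalized Lloyd's minimum} of the penalized cost, and that the generalized minima in the convex hull of the data approach the set of Lloyd's minima as $\rho\to\infty$. This leaves three difficulties. For fixed $\rho$ the agents generally do not agree in the limit, and raising $\rho$ slows the algorithm down. No value of $\rho$ is adequate for all datasets, even of three well-separated points. Finally, the point reached as $\rho\to\infty$ need not be a local minimum of the $K$-means cost. (Section~\ref{sec:examples} gives examples of the last two.) This paper removes all three difficulties by changing the algorithm.

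\medskip
\noindent\textbf{Main Contributions.}

1. We introduce \emph{exact networked $K$-means}, or $ENK$-means. Its two parameters are constant in time and are set from the number of agents, the mixing time of the network and a bound on the local sample sizes. From any initialization, all agents converge almost surely to a common Lloyd's minimum that is also a local minimum of the centralized cost. The partition is exact after finitely many iterations, and for the $K$-means loss distinct cluster heads converge geometrically (Theorem~\ref{th:exact}). The network may vary in time, and the data may contain ties and repeated points.

2. We bound the expected cost of the limit by $1+\alpha$ times the initial cost, where $\alpha\le 1/60$ is the step size, and we prove an $O(1/t)$ rate for a stationarity residual (Theorem~\ref{th:cost}). Thus any approximation guarantee for the seeding passes to the limit. The effect of initialization was left open in \cite{KS}.

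3. For the $K$-means loss, we give a polynomial bound on the expected number of iterations in which the current partition is not that of an exact local minimum (Theorem~\ref{th:rounds}). The bound involves the spread of the data, but not $K$, $p$, or the distance from a data point to a cluster boundary.

\medskip
\noindent\textbf{Related Work.}
The closest work after \cite{KS} is that of Armacki, Bajovi\'c, Jakoveti\'c and Kar \cite{ABJK}. They extend the penalty approach to smooth, convex, coercive losses, and obtain agreement in the limit $\rho\to\infty$. Their sequel \cite{A26} studies initialization experimentally, and lists its analysis and the use of a growing penalty as future work. Our convergence and cost guarantees cover the same class of losses. Another penalized formulation appears in \cite{GTV}. Forero, Cano and Giannakis \cite{FCG} give an ADMM method for a fixed graph. Its guarantee, as reported in \cite{ABJK}, is asymptotic convergence to a KKT point. Such first-order conditions permit ties and so do not imply local minimality. Li, Metel and Takeda \cite{LMT} discuss this gap and close it for the centralized algorithm.

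A different approach is to reproduce each centralized iteration by an inner finite-time consensus protocol \cite{OSH,ROHJ}, or to pool summaries of the data \cite{BEL}. With network-wide operations of this sort one can emulate a centralized method and inherit its guarantees. Lloyd's algorithm itself can take superpolynomially many iterations on data of polynomial spread \cite{AV06}, whereas Har-Peled and Sadri \cite{HS} proved a bound polynomial in the size and spread of the data for a centralized variant that moves one point at a time. Theorem~\ref{th:rounds} is in the spirit of their bound. To our knowledge, no earlier single-loop algorithm has been shown to reach exact local minima with fixed parameters, or to satisfy such a bound.

Our algorithm draws on three known ideas. The center update is gradient tracking \cite{DS,NOS,QL}, whose theory assumes smooth local costs. The local clustering costs are not smooth, and we show that tracking combined with the nearest-head rule can cycle however small the step size is. We therefore move a point with probability proportional to its relative gain, as in distributed load balancing \cite{BFG}. The third idea, which underlies Hartigan's method \cite{TV}, is that moving a point gains more than the nearest-head rule predicts, because the heads then adjust. Recent centralized methods parallelize Hartigan's moves by certifying them in batches \cite{RS} or, without a descent guarantee, by random subsampling \cite{Hog}. The new step here is a Lyapunov function in which this extra gain pays for the disagreement that random reassignments create (Lemma~\ref{lm:reassign}).

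\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:stable} defines the solutions that we compute, and Section~\ref{sec:alg} gives the algorithm. The main results are stated in Section~\ref{sec:main}, and Section~\ref{sec:examples} contains two examples. Section~\ref{sec:descent} proves a descent inequality, from which Section~\ref{sec:conv} derives Theorem~\ref{th:exact} and Section~\ref{sec:bounds} derives Theorems~\ref{th:cost} and~\ref{th:rounds}.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. Superscripts index clusters and the subscript $m$ indexes agents. For $v=(v_1,\dots,v_M)$, put $\bar v=\frac1M\sum_m v_m$ and $(\Pi v)_m=v_m-\bar v$. An $M\times M$ matrix $W$ acts by $(Wv)_m=\sum_j W_{mj}v_j$. If $W$ is doubly stochastic, then it preserves $\bar v$, commutes with $\Pi$ and has norm at most one. Repeated data points are treated as separate objects, and the parts of a partition may be empty. Appendix~A lists the main symbols.

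\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{The Clustering Problem and Lloyd's Minima}

Let $\cD$ be a collection of $N$ points, and let $K\ge2$. Each $y\in\cD$ has a loss $f_y:\R^p\to[0,\infty)$. The main case is the \emph{$K$-means loss} $f_y(u)=\|u-y\|^2$.

\begin{assumption}\label{as:loss}
Each $f_y$ is convex, differentiable and coercive, and $g_y:=\frac12\nabla f_y$ is $1$-Lipschitz.
\end{assumption}

The Lipschitz constant is a normalization. For the $K$-means loss, $g_y(u)=u-y$. Given cluster heads $z=(z^1,\dots,z^K)\in\R^{Kp}$ and a partition $\cP=(\cP^1,\dots,\cP^K)$ of $\cD$, define
\[
\cF(z)=\sum_{y\in\cD}\min_k f_y(z^k),\qquad
\cH(z,\cP)=\sum_k\sum_{y\in\cP^k}f_y(z^k),\qquad
\Gamma(z,\cP)=\Big(\sum_{y\in\cP^k}g_y(z^k)\Big)_{k=1}^K .
\]
Thus $\cF(z)=\min_\cP\cH(z,\cP)$ and $\Gamma=\frac12\nabla_z\cH$. Let $\cF^*=\inf\cF$. A pair $(z,\cP)$ is a \emph{Lloyd's minimum} if $\cH(z,\cP)=\cF(z)$ and $\Gamma(z,\cP)=0$, and we then use the same name for $z$. For the $K$-means loss, this says that each point is assigned to a nearest head and that the head of each nonempty cluster is its centroid.

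We apply $\cH$ and $\Gamma$ to partitions of subsets of $\cD$ as well. Assumption~\ref{as:loss} gives
\begin{equation}\label{eq:smooth}
\big|f_y(u+w)-f_y(u)-2\ip{g_y(u)}{w}\big|\le\|w\|^2 .
\end{equation}
If $\cP$ partitions at most $n$ points, then $\Gamma(\cdot,\cP)$ is $n$-Lipschitz and $\cH(z+w,\cP)\le\cH(z,\cP)+2\ip{\Gamma(z,\cP)}{w}+n\|w\|^2$. The choice $w=-\Gamma(z,\cP)/n$ yields
\begin{equation}\label{eq:selfbound}
0\le\inf\cH(\cdot,\cP)\le\cH(z,\cP)-\|\Gamma(z,\cP)\|^2/n .
\end{equation}

\subsection{The Network}

There are $M\ge2$ agents, and $\cD$ is the disjoint union of their datasets $\cD_m$. Fix $B\ge\max_m|\cD_m|$ and put $\nu=MB$, so that $\nu\ge N$. Communication in iteration $t$ is described by a doubly stochastic matrix $W_t$, whose entry $(m,j)$ vanishes unless $j=m$ or agent $m$ hears agent $j$ in that iteration.

\begin{assumption}\label{as:net}
The matrices $W_0,W_1,\dots$ are independent (possibly deterministic). There is a number $\tau\ge1$, the mixing time, such that for all $t\ge0$ and all fixed $v\in\R^M$,
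\begin{equation}\label{eq:tnorm}
\|v\|_t^2:=\|\Pi v\|^2+\sum_{j\ge0}\E\|\Pi W_{t+j}\cdots W_tv\|^2\le\tau\|\Pi v\|^2 .
\end{equation}
\end{assumption}

The definition and the inequality extend to vector-valued $v_m$ by summing over coordinates.

The setting of \cite{KS,ABJK} is a fixed connected graph. If it has Laplacian $L$ and maximum degree $d_{\max}$, take $W_t=I-L/(2d_{\max})$. Since $W_t^2\preceq W_t$, the assumption holds with $\tau=2d_{\max}/\lambda_2(L)$. If links fail at random and the Laplacians $L_t$ of the surviving graphs are i.i.d., the same construction gives $\tau=2d_{\max}/\lambda_2(\E L_t)$, provided $\lambda_2(\E L_t)>0$. A deterministic sequence in which any $n$ consecutive steps at least halve $\|\Pi v\|$ has $\tau=4n/3$.

\section{Stable Lloyd's Minima}\label{sec:stable}

Our algorithm converges to Lloyd's minima at which every point prefers its own cluster by a definite margin.

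\begin{definition}
Let $b>0$. A pair $(z,\cP)$ is \emph{$b$-stable} if $\Gamma(z,\cP)=0$ and, for all $k$, all $y\in\cP^k$ and all $\ell\ne k$,
\begin{equation}\label{eq:stable}
f_y(z^\ell)-f_y(z^k)\ge b\big(\|g_y(z^k)\|^2+\|g_y(z^\ell)\|^2\big).
\end{equation}
\end{definition}

\begin{proposition}\label{pr:local}
If $(z,\cP)$ is $b$-stable for some $b>0$, then it is a Lloyd's minimum and $z$ is a local minimizer of $\cF$. If $\cH(z,\cP)=\cF^*$, then $(z,\cP)$ is $b$-stable for every $b\le1/N$.
\end{proposition}

\begin{proof}
By \eqref{eq:stable}, $\cP$ is optimal for $z$, so the pair is a Lloyd's minimum. Let $\cP'$ be any partition that is optimal for $z$. If $y$ has label $k$ in $\cP$ and label $\ell\ne k$ in $\cP'$, then $f_y(z^k)=f_y(z^\ell)$, and \eqref{eq:stable} forces $g_y(z^k)=g_y(z^\ell)=0$. Hence $\Gamma(z,\cP')=\Gamma(z,\cP)=0$, and $z$ minimizes the convex function $\cH(\cdot,\cP')$. There are finitely many partitions, so for $w$ near $z$ any partition $\cP'$ that is optimal for $w$ is optimal for $z$. Then $\cF(w)=\cH(w,\cP')\ge\cH(z,\cP')=\cF(z)$.

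If $\cH(z,\cP)=\cF^*$, then $\Gamma(z,\cP)=0$. Let $\cP'$ be obtained by moving $y$ from cluster $k$ to cluster $\ell$. Since $\inf\cH(\cdot,\cP')\ge\cF^*$, inequality \eqref{eq:selfbound} for $\cP'$ gives \eqref{eq:stable} with $b=1/N$.
\end{proof}

\begin{remark}
For the $K$-means loss, Hartigan's condition \cite{TV} is \eqref{eq:stable} with the two terms on the right weighted by $1/(|\cP^k|-1)$ and $1/(|\cP^\ell|+1)$ in place of $b$. For $b\le1/N$, stability therefore lies between the conditions of Lloyd and Hartigan.
\end{remark}

\section{The $ENK$-means Algorithm}\label{sec:alg}

Agent $m$ stores heads $x_m\in\R^{Kp}$, a partition $\cC_m$ of $\cD_m$ into $K$ parts, and a tracking variable $s_m\in\R^{Kp}$. We call a state \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_m s_m=\frac1B\sum_m\Gamma(x_m,\cC_m).
\end{equation}
For example, each agent may choose $x_m$ and $\cC_m$ freely and set $s_m=\Gamma(x_m,\cC_m)/B$. If in addition all agents start from the same heads $z_0$ and assign each point to a head of least loss, we speak of the \emph{standard initialization at $z_0$}.

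The algorithm has a step size $\alpha$ and a margin $b$. Put $\eta=\alpha/20$. In iteration $t\ge0$, agent $m$ performs two steps.

\medskip
\noindent(i) \textbf{Reassign.} For each $k$ and each $y\in\cC_m^k(t)$, compute
\begin{equation}\label{eq:gain}
\phi_y=\Big[\max_{\ell\ne k}\Big\{f_y(x_m^k)-f_y(x_m^\ell)+b\big(\|g_y(x_m^k)\|^2+\|g_y(x_m^\ell)\|^2\big)\Big\}\Big]_+
\end{equation}
at $x_m=x_m(t)$. Let $\ell$ be the smallest maximizing index, and let $d_y^2=\|g_y(x_m^k)\|^2+\|g_y(x_m^\ell)\|^2$. Move $y$ to cluster $\ell$ with probability
\begin{equation}\label{eq:prob}
q_y=\eta\min\{1,\phi_y/d_y^2\},
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. The coins used for different points and iterations are independent of one another and of the network. With $\cC_m(t+1)$ the resulting partition, set
\begin{equation}\label{eq:sprime}
s_m'(t)=s_m(t)+\tfrac1B\big[\Gamma(x_m(t),\cC_m(t+1))-\Gamma(x_m(t),\cC_m(t))\big].
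\end{equation}

\noindent(ii) \textbf{Center update.} Send $x_m(t)$ and $s'_m(t)$ to the current neighbors, and set
\begin{align}
x_m(t+1)&=(W_tx(t))_m-\alpha s_m'(t),\label{eq:xup}\\
s_m(t+1)&=(W_ts'(t))_m+\tfrac1B\big[\Gamma(x_m(t+1),\cC_m(t+1))-\Gamma(x_m(t),\cC_m(t+1))\big].\label{eq:sup}
\end{align}

Each step preserves \eqref{eq:adm}. A message has $2Kp$ entries, twice as many as in $NK$-means. For the $K$-means loss, step (i) is simple. If $a$ and $a'$ are the squared distances from $y$ to its own head and to the nearest other head, and $a+a'>0$, then $y$ moves with probability $\eta\min\{1,[\frac{a-a'}{a+a'}+b]_+\}$.

\begin{assumption}\label{as:par}
The parameters satisfy $\displaystyle 0<\alpha\le\frac{1}{60M^{1/3}\tau^2}$ and $\displaystyle 0<b\le\frac1{16\nu}$.
\end{assumption}

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:loss}, \ref{as:net} and~\ref{as:par} are in force from now on. Let $\bx_t$ be the average of the $x_m(t)$, and let $\cP_t$ be the partition of $\cD$ with parts $\cP_t^k=\bigcup_m\cC_m^k(t)$.

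The first result replaces the double limit $t\to\infty$, $\rho\to\infty$ of \cite{KS,ABJK} by a single run with fixed parameters, and strengthens the conclusion to local minimality.

\begin{theorem}[Exact convergence]\label{th:exact}
Start $ENK$-means from any admissible state. Almost surely there are $z\in\R^{Kp}$ and $T<\infty$ with the following properties.
\begin{enumerate}
\item[(a)] $x_m(t)\to z$ for every agent $m$.
\item[(b)] The pair $(z,\cP_t)$ is $b$-stable for all $t\ge T$. In particular, it is a Lloyd's minimum, and $z$ is a local minimizer of $\cF$.
\item[(c)] For the $K$-means loss, if $z^k$ differs from the other heads of $z$, then $\cP_t^k$ is constant for $t\ge T$ and, for every $m$,
\[
\|x_m^k(t)-z^k\|=O\big(e^{-\alpha n_kt/(6\nu)}\big),\qquad n_k=\max\{1,|\cP_T^k|\}.
\]
\end{enumerate}
\end{theorem}

The limit $z$, the time $T$ and the implied constant are random. To state nonasymptotic bounds, define the residual $R_t=X_t+Z_t+S_t$, where
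\begin{equation}\label{eq:res}
X_t=B\|\Pi x(t)\|^2,\qquad Z_t=\frac1\nu\|\Gamma(\bx_t,\cP_t)\|^2,\qquad S_t=\sum_{y\in\cD}\phi_y\min\{1,\phi_y/d_y^2\},
\end{equation}
and $\phi_y,d_y$ are computed in iteration $t$. These terms measure disagreement, the error in the heads and the error in the assignments. We have $R_t=0$ exactly when all agents hold the same heads and $(\bx_t,\cP_t)$ is $b$-stable.

\begin{theorem}[Cost and rate]\label{th:cost}
Under the standard initialization at $z_0$,
\[
\E\cF(z)\le(1+\alpha)\cF(z_0)\qquad\text{and}\qquad\sum_{t\ge0}\E R_t\le\frac{100(1+\alpha)}{\alpha}\,\cF(z_0).
\]
\end{theorem}

In particular, $\min_{j<t}\E R_j=O(\cF(z_0)/(\alpha t))$. The $K$-means++ seeding of Arthur and Vassilvitskii \cite{AV07} satisfies $\E\cF(z_0)\le8(\ln K+2)\cF^*$ for the $K$-means loss. If the agents are given such a seed, then their limit satisfies $\E\cF(z)\le8(1+\alpha)(\ln K+2)\cF^*$.

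The last result concerns exact solutions for the $K$-means loss. Let $c_t^k$ be the centroid of $\cP_t^k$, with $c_t^k=\bx_t^k$ if that cluster is empty. Call iteration $t$ \emph{good} if $(c_t,\cP_t)$ is $(b/2)$-stable. By Proposition~\ref{pr:local}, this pair is then a Lloyd's minimum and $c_t$ is a local minimizer of $\cF$.

\begin{theorem}[Number of iterations]\label{th:rounds}
Consider the $K$-means loss. Suppose that the data points are not all equal, and let $\delta$ be the least nonzero distance between two of them. Under the standard initialization at $z_0$,
\[
\E\,\big|\{t\ge0:\ t\text{ is not good}\}\big|\le 2\cdot10^7\,\frac{\nu\,\cF(z_0)}{\alpha\,b^4\delta^2}.
\]
If $\alpha$ and $b$ take their largest permitted values and the initial heads lie in the convex hull of $\cD$, then this is $O(M^{1/3}\tau^2\nu^6\Delta^2)$, where $\Delta=\operatorname{diam}(\cD)/\delta$ is the spread of the data.
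\end{theorem}

\subsection{Discussion}

\noindent\textbf{Accuracy and speed.}
In $NK$-means, one parameter controls both the bias of the limit and the speed of convergence. In $ENK$-means there is no bias, and the exponent in Theorem~\ref{th:exact}(c) does not depend on the accuracy sought. If the local datasets have size $B$, the exponent is $\alpha/6$ times the fraction of the data in the cluster.

\medskip
\noindent\textbf{Stopping.}
Theorem~\ref{th:rounds} counts the iterations that are not good. It does not bound the last of them, since the algorithm may leave a local minimum whose margin is slightly below $b$. It does give a stopping rule. Let $\Lambda$ be the bound in the theorem, and let the agents be given a time $t$ drawn uniformly from the first $\lceil\Lambda/\varepsilon\rceil$ iterations. Then $t$ is good with probability at least $1-\varepsilon$. If step (i) is omitted from that time on, the heads converge geometrically to $c_t$, by Lemma~\ref{lm:frozen} below.

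\medskip
\noindent\textbf{Limitations.}
The algorithm is randomized and needs an upper bound on $\tau$. As with Lloyd's algorithm and $NK$-means, the limit may have empty clusters. We have not tried to optimize the constants or the exponents.

\section{Illustrative Examples}\label{sec:examples}

\noindent\textbf{No fixed penalty suffices.}
Let two adjacent agents hold $\cD_1=\{0\}$ and $\cD_2=\{-2,w\}$, and let $K=2$. In this case a generalized Lloyd's minimum in the sense of \cite{KS} consists of heads $x_1,x_2$ and nearest-head partitions such that
\[
\sum_{y\in\cC_m^k}(x_m^k-y)+\rho\,(x_m^k-x_{3-m}^k)=0\qquad(m,k\in\{1,2\}).
\]
Fix $\rho\ge1$, put $r=2\rho/(1+2\rho)$ and take $w\in(r,1]$. The heads $x_1=(-r,w)$ and $x_2=(r-2,w)$ induce the clusters $\{-2,0\}$ and $\{w\}$ without ties, and they satisfy these equations. They therefore form a fixed point of $NK$-means.

If $w<1$, this partition belongs to no Lloyd's minimum, because $0$ is closer to $w$ than to the centroid $-1$. The only Lloyd's minima with heads in $[-2,w]$ are $(-2,w/2)$, $(w/2,-2)$ and $(\frac{w-2}3,\frac{w-2}3)$, and each is at distance at least $1$ from $x_1$. So the convergence as $\rho\to\infty$ is not uniform over datasets, even with $N=3$ and bounded spread.

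If $w=1$, the fixed point exists for every $\rho$ and tends to $(-1,1)$. This is a Lloyd's minimum but not a local minimum, since $\cF(-1,1-\varepsilon)=2-2\varepsilon+2\varepsilon^2$ for small $\varepsilon\ge0$.

\medskip
\noindent\textbf{Tracking alone does not suffice.}
Keep \eqref{eq:sprime}--\eqref{eq:sup}, but assign every point to its nearest head. Let two agents each hold $\{-3,0,3\}$, let $K=2$ and $B=3$, and let all entries of $W_t$ be $1/2$. We exhibit a cycle for every $\alpha\le1/60$. Consider states with
\[
x_1^1=-2+u+\varepsilon,\qquad x_2^1=-2+u-\varepsilon,\qquad x_m^2=-x_{3-m}^1,\qquad s_m^2=-s_{3-m}^1,
\]
where $|u|<1$ and $0<|\varepsilon|<1$. The updates preserve the last two symmetries. The first cluster contains both copies of $-3$ and one copy of $0$, namely that of agent $1$ if $\varepsilon>0$ and that of agent $2$ if $\varepsilon<0$. The first components of $\Gamma(x_1,\cC_1)$ and $\Gamma(x_2,\cC_2)$ have mean $(3u+|\varepsilon|)/2$ and half-difference $h=\operatorname{sign}(\varepsilon)\big(\frac{u+3|\varepsilon|}2-1\big)$. So the first components of $s'_1(t)$ and $s'_2(t)$ have mean $(3u_t+|\varepsilon_t|)/6$ and half-difference $(h_t-h_{t-1})/3$. With $\beta=\alpha/3$, the iteration becomes
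\[
u_{t+1}=u_t-\tfrac\beta2(3u_t+|\varepsilon_t|),\qquad\varepsilon_{t+1}=-\beta(h_t-h_{t-1}).
\]
Put $\kappa=\beta(6-4\beta)/(4-3\beta)$ and $\lambda=2\beta/\big(1+\kappa+\frac{4\beta}3(1+2\kappa)\big)$. Substitution shows that
\[
\varepsilon_0=\kappa\lambda,\qquad\varepsilon_1=(1+\kappa)\lambda,\qquad u_0+u_1=-\frac{\varepsilon_0+\varepsilon_1}3,\qquad u_1-u_0=\frac{\beta\lambda}{4-3\beta},
\]
extended to all integers $t$ by $u_{t+2}=u_t$ and $\varepsilon_{t+2}=-\varepsilon_t$, is a solution. It is an admissible orbit of period four, on which the agents never agree and the two copies of $0$ change clusters forever.

\section{A Descent Inequality}\label{sec:descent}

For an admissible state $(x,s,\cC)$ with joint partition $\cP$, write
\[
X=B\|\Pi x\|^2,\qquad Y=B\|\Pi s\|^2,\qquad Z=\tfrac1\nu\|\Gamma(\bx,\cP)\|^2,\qquad\Psi=\cH(\bx,\cP)-\tfrac12Z .
\]
By \eqref{eq:selfbound}, $\Psi\ge\frac12\cH(\bx,\cP)\ge0$. Our Lyapunov function at time $t$ is
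\begin{equation}\label{eq:V}
V=\Psi+8\alpha B\|x\|_t^2+\theta B\|s\|_t^2,\qquad\theta=128\tau^2\alpha^3 .
\end{equation}
The negative term in $\Psi$ is essential. Random reassignments add variance to $\Gamma$, and so lower $\Psi$ on average. This offsets the disturbance that they cause in $s$.

A subscript $t$ denotes a value at the start of iteration $t$, and a prime denotes a value between steps (i) and (ii). Both $V_t$ and $V_t'$ use the seminorm $\|\cdot\|_t$. We write $\E_t$ and $\E'_t$ for expectations conditional on the history up to these two moments. Assumption~\ref{as:par} implies
\begin{equation}\label{eq:consts}
27\tau^2\theta\le\alpha,\qquad6\tau^2\alpha^2\le\tfrac1{16},\qquad4\tau^2\theta M\le\tfrac1{16}.
\end{equation}

\begin{lemma}[Reassignment]\label{lm:reassign}
Let $A_t=\sum_yq_y\phi_y=\eta S_t$. Then
\begin{align}
\E_tV_t'&\le V_t-\tfrac14A_t+\tfrac\alpha2X_t+\tfrac\theta4\E_tY_t'+\tfrac\alpha8\E_tZ_t',\label{eq:re1}\\
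Z_t&\le2\E_tZ_t'+A_t+X_t.\label{eq:re2}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $t$. Let $\xi_y$ indicate that $y$ moves, and put $U=\frac1\nu\sum_yq_yd_y^2$. For $y\in\cC_m^k$ with target $\ell$, let $e_y=x_m-\bx$. Let $v_y\in\R^{Kp}$ have $g_y(x_m^\ell)$ in block $\ell$, $-g_y(x_m^k)$ in block $k$, and zeros elsewhere. Define $\tilde v_y$ in the same way with $\bx$ in place of $x_m$. We will use
\[
\|v_y\|=d_y,\quad\|\tilde v_y-v_y\|\le\|e_y\|,\quad\sum_y\|e_y\|^2\le X,\quad q_y\le\eta\le\tfrac12,\quad\sum_yq_y^2d_y^2\le\eta A,
\]
the last of which follows from \eqref{eq:prob}.

\smallskip
\noindent\textbf{Step 1: the change in $\cH$.} If $q_y>0$, then $f_y(x_m^\ell)-f_y(x_m^k)=-\phi_y+bd_y^2$. Apply \eqref{eq:smooth} at $x_m^\ell$ and at $x_m^k$ to get
\[
f_y(\bx^\ell)-f_y(\bx^k)\le-\phi_y+bd_y^2+2d_y\|e_y\|+\|e_y\|^2 .
\]
Multiply by $q_y$ and sum. Since $2q_yd_y\|e_y\|\le q_y^2d_y^2/(4\eta)+4\eta\|e_y\|^2$ and $b\nu\le1/16$,
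\begin{equation}\label{eq:dH}
\E\cH(\bx,\cP')-\cH(\bx,\cP)\le-\tfrac34A+\tfrac1{16}U+5\eta X .
\end{equation}

\noindent\textbf{Step 2: the change in $Z$.} Write $\Gamma=\Gamma(\bx,\cP)$, so that $\Gamma(\bx,\cP')=\Gamma+\sum_y\xi_y\tilde v_y$. By independence,
\[
\nu\,\E Z'=\|\Gamma+\mu\|^2+\sigma^2,\qquad\mu=\sum_yq_y\tilde v_y,\qquad\sigma^2=\sum_yq_y(1-q_y)\|\tilde v_y\|^2 .
\]
From $\frac12d_y^2-\|e_y\|^2\le\|\tilde v_y\|^2\le2d_y^2+2\|e_y\|^2$ and the Cauchy--Schwarz inequality,
\[
\sigma^2\ge\tfrac\nu4U-\tfrac\eta2X,\qquad\|\mu\|^2\le\nu\sum_yq_y^2\|\tilde v_y\|^2\le2\nu\eta(A+\eta X).
\]
Young's inequality gives $\|\Gamma\|^2\le(1+\frac\alpha4)\|\Gamma+\mu\|^2+\frac5\alpha\|\mu\|^2$. Since $10\eta/\alpha=1/2$ and $\nu\ge1$, we obtain
\begin{equation}\label{eq:dZ}
Z\le(1+\tfrac\alpha4)\E Z'-\tfrac14U+\tfrac12A+\eta X .
\end{equation}
This proves \eqref{eq:re2}. Adding half of \eqref{eq:dZ} to \eqref{eq:dH} and using $\frac{11}2\eta\le\frac\alpha2$, we find
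\begin{equation}\label{eq:dPsi}
\E\Psi'-\Psi\le-\tfrac12A-\tfrac1{16}U+\tfrac\alpha2X+\tfrac\alpha8\E Z' .
\end{equation}

\noindent\textbf{Step 3: the change in $s$.} Let $w=s'-s$, so that $w_m=\frac1B\sum_{y\in\cD_m}\xi_yv_y$. By independence and $|\cD_m|\le B$,
\[
B\,\E\|w\|^2\le\frac1B\sum_m\Big(\Big\|\sum_{y\in\cD_m}q_yv_y\Big\|^2+\sum_{y\in\cD_m}q_yd_y^2\Big)\le\eta A+MU .
\]
As $\|\cdot\|_t^2$ is a positive semidefinite quadratic form, \eqref{eq:tnorm} gives
\[
\|s'\|_t^2-\|s\|_t^2\le2\|s'\|_t\|w\|_t\le2\tau\|\Pi s'\|\|w\|\le\tfrac14\|\Pi s'\|^2+4\tau^2\|w\|^2 .
\]
By \eqref{eq:consts}, the expected increase in the last term of \eqref{eq:V} is therefore at most
\[
\tfrac\theta4\E Y'+4\tau^2\theta(\eta A+MU)\le\tfrac\theta4\E Y'+\tfrac14A+\tfrac1{16}U .
\]
The middle term of \eqref{eq:V} does not change. Adding \eqref{eq:dPsi} proves \eqref{eq:re1}.
\end{proof}

The partition is fixed during step (ii), so the next estimate follows the usual lines for gradient tracking.

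\begin{lemma}[Center update]\label{lm:center}
$\E_t'V_{t+1}\le V_t'-2\alpha X_t-\frac\theta4Y_t'-\frac{3\alpha}8Z_t'$.
\end{lemma}

\begin{proof}
Here $x,s,\cC,\cP,X,Y,Z,\Psi$ denote the values just before step (ii), and a plus sign denotes the values after it. Put $\bg=\Gamma(\bx,\cP)/\nu$, so that $Z=\nu\|\bg\|^2$. By \eqref{eq:adm}, $\bs-\bg=\frac1\nu\sum_m[\Gamma(x_m,\cC_m)-\Gamma(\bx,\cC_m)]$, which has norm at most $\frac1M\sum_m\|x_m-\bx\|$. Hence
\begin{equation}\label{eq:sbar}
\nu\|\bs-\bg\|^2\le X,\qquad\nu\|\bs\|^2\le2(X+Z).
\end{equation}
Since $\bx^+=\bx-\alpha\bs$, smoothness gives
\[
\cH(\bx^+,\cP)-\cH(\bx,\cP)\le-2\alpha\nu\ip{\bg}{\bs}+\alpha^2\nu\|\bs\|^2=\alpha\nu\big(\|\bs-\bg\|^2-\|\bg\|^2-(1-\alpha)\|\bs\|^2\big).
\]
Also $\|\bg^+-\bg\|\le\alpha\|\bs\|$, so $Z-Z^+\le2\nu\ip{\bg}{\bg-\bg^+}\le\alpha\nu(\|\bg\|^2+\|\bs\|^2)$. As $\alpha\le1/2$, it follows that
\begin{equation}\label{eq:c1}
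\Psi^+-\Psi\le\alpha X-\tfrac\alpha2Z .
\end{equation}

Independence of the matrices gives $\E\|W_tv\|_{t+1}^2=\|v\|_t^2-\|\Pi v\|^2$ for fixed $v$. For any $w$, which may depend on $W_t$, Young's inequality and \eqref{eq:tnorm} now give
\begin{align}
\E\|W_tv+w\|_{t+1}^2&\le\big(1+\tfrac1{2\tau}\big)\big(\|v\|_t^2-\|\Pi v\|^2\big)+(1+2\tau)\tau\,\E\|\Pi w\|^2\notag\\
&\le\|v\|_t^2-\tfrac12\|\Pi v\|^2+3\tau^2\E\|\Pi w\|^2 .\label{eq:mix}
\end{align}
Applied to \eqref{eq:xup}, this yields
\begin{equation}\label{eq:c2}
B\,\E'_t\|x^+\|_{t+1}^2-B\|x\|_t^2\le-\tfrac12X+3\tau^2\alpha^2Y .
\end{equation}
The vector $x^+-x$ has average $-\alpha\bs$, and $\Pi(x^+-x)=(W_t-I)\Pi x-\alpha\Pi s$. Thus, by \eqref{eq:sbar},
\[
B\|x^+-x\|^2\le8X+2\alpha^2Y+\alpha^2\nu\|\bs\|^2\le9X+2\alpha^2(Y+Z).
\]
By \eqref{eq:sup}, $\|s^+-W_ts\|\le\|x^+-x\|$. So \eqref{eq:mix} gives
\begin{equation}\label{eq:c3}
B\,\E'_t\|s^+\|_{t+1}^2-B\|s\|_t^2\le-\tfrac12Y+27\tau^2X+6\tau^2\alpha^2(Y+Z).
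\end{equation}
Add \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} with weights $1$, $8\alpha$ and $\theta$. By \eqref{eq:consts}, the coefficient of $X$ is at most $\alpha-4\alpha+\alpha$, that of $Y$ is at most $\theta(\frac3{16}-\frac12+\frac1{16})$, and that of $Z$ is at most $-\frac\alpha2+\frac\theta{16}\le-\frac{3\alpha}8$.
\end{proof}

\begin{corollary}\label{co:descent}
For all $t$, we have $\E_tV_{t+1}\le V_t-\frac\alpha{100}(R_t+\E_tZ_t')$. Hence $(V_t)$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\E(R_t+Z_t')\le100V_0/\alpha .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:re1} and Lemma~\ref{lm:center}, $V_t-\E_tV_{t+1}\ge\frac14A_t+\frac{3\alpha}2X_t+\frac\alpha4\E_tZ_t'$. By \eqref{eq:re2}, $\frac\alpha8\E_tZ_t'\ge\frac\alpha{16}(Z_t-A_t-X_t)$. Therefore
\[
V_t-\E_tV_{t+1}\ge\tfrac15A_t+\alpha X_t+\tfrac\alpha{16}Z_t+\tfrac\alpha8\E_tZ_t' ,
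\]
and $\frac15A_t=\frac\alpha{100}S_t$. Taking expectations and summing gives \eqref{eq:sum}.
\end{proof}

\section{Convergence of $ENK$-means}\label{sec:conv}

We first record what happens to a cluster whose membership no longer changes.

\begin{lemma}\label{lm:frozen}
Consider the $K$-means loss. Fix $t_0$ and $k$, and omit step (i) in all iterations $t\ge t_0$. Let $n=\max\{1,|\cP_{t_0}^k|\}$. Then, almost surely, $\|x_m^k(t)-c_{t_0}^k\|=O(e^{-\alpha nt/(6\nu)})$ for every $m$.
\end{lemma}

\begin{proof}
Condition on the history up to $t_0$. Step (ii) acts on each block separately, and the proof of Lemma~\ref{lm:center} applies to block $k$ alone. Let $X_t,Y_t,Z_t,\Psi_t,V_t$ now refer to that block. Put $c=c_{t_0}^k$ and $H=\sum_{y\in\cP_{t_0}^k}\|y-c\|^2$. If the cluster is nonempty, then
\[
Z_t=\frac{n^2}\nu\|\bx_t^k-c\|^2,\qquad\Psi_t-H=\Big(n-\frac{n^2}{2\nu}\Big)\|\bx_t^k-c\|^2 .
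\]
If it is empty, then $\Psi_t=H=Z_t=0$, and $\bx_t^k=c$ by \eqref{eq:adm}. In both cases $\frac12\|\bx_t^k-c\|^2\le\Psi_t-H\le\frac\nu nZ_t$, and so
\[
\tfrac12\|\bx_t^k-c\|^2+8\alpha X_t\le V_t-H\le\tfrac\nu nZ_t+8\alpha\tau X_t+\theta\tau Y_t .
\]
Let $\lambda=3\alpha n/(8\nu)$, which is at most $1/(4\tau)$. Lemma~\ref{lm:center} and the upper bound give $\E_t(V_{t+1}-H)\le(1-\lambda)(V_t-H)$. Hence $\sum_te^{\alpha nt/(3\nu)}(V_t-H)$ has finite expectation, and its terms are almost surely bounded. The lower bound completes the proof.
\end{proof}

To pass from limit points to convergence, we show that the iterates are eventually trapped near any limit point. This strategy comes from \cite{KS}. The inequality for gradients evaluated at nearby points that we use to carry it out appears, for example, in \cite{QL}.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}}]
By Corollary~\ref{co:descent} and the supermartingale convergence theorem, almost surely $\sup_tV_t<\infty$ and $\sum_t(R_t+Z_t')<\infty$. For (a) and (b), fix an outcome with these properties.

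\smallskip
\noindent\textbf{Boundedness.} If $y\in\cP_t^k$, then $f_y(\bx_t^k)\le\cH(\bx_t,\cP_t)\le2V_t$. By coercivity, $\bx_t^k$ then lies in a bounded set that does not depend on $t$. If $\cP_t^k$ is empty and $t\ge1$, then block $k$ of $s'(t-1)$ has average zero by \eqref{eq:adm}, so $\bx_t^k=\bx_{t-1}^k$. Thus $(\bx_t)$ is bounded. Let $z$ be a limit point.

\smallskip
\noindent\textbf{Part (a).} There are finitely many partitions. We can therefore choose $r_0,c_0>0$ such that, whenever $\Gamma(z,\cP)\ne0$, we have $\|\Gamma(w,\cP)\|\ge c_0$ for all $w$ with $\|w-z\|\le r_0$. Since $\|\Gamma(\bx_t,\cP_{t+1})\|^2=\nu Z'_t\to0$, there is $t_1$ such that
\[
t\ge t_1\ \text{ and }\ \|\bx_t-z\|\le r_0\quad\Longrightarrow\quad\Gamma(z,\cP_{t+1})=0 .
\]
Consider such a $t$. For $y\in\cC_m^k(t+1)$ and $u=x_m^k(t)$, convexity and \eqref{eq:smooth} give
\[
2\ip{g_y(u)}{u-z^k}\ge f_y(u)-f_y(z^k),\qquad2\ip{g_y(u)}{\bx_t^k-u}\ge f_y(\bx_t^k)-f_y(u)-\|\bx_t^k-u\|^2 .
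\]
Add these inequalities, sum over $y$ and use \eqref{eq:adm}. With $\bs'_t$ the average of the $s'_m(t)$, we get
\[
2\nu\ip{\bs'_t}{\bx_t-z}\ge\cH(\bx_t,\cP_{t+1})-\cH(z,\cP_{t+1})-X_t\ge-X_t,
\]
because $z$ minimizes $\cH(\cdot,\cP_{t+1})$. Together with \eqref{eq:sbar}, this gives
\begin{equation}\label{eq:fejer}
\|\bx_{t+1}-z\|^2\le\|\bx_t-z\|^2+\frac{\alpha X_t+2\alpha^2(X_t+Z_t')}\nu\le\|\bx_t-z\|^2+X_t+Z_t' .
\end{equation}
Given $r\in(0,r_0]$, choose $t_2\ge t_1$ such that $\|\bx_{t_2}-z\|^2$ and $\sum_{t\ge t_2}(X_t+Z_t')$ are both at most $r^2/2$. By induction, \eqref{eq:fejer} applies and $\|\bx_t-z\|\le r$ for every $t\ge t_2$. Hence $\bx_t\to z$. Since $X_t\to0$, also $x_m(t)\to z$ for every $m$.

\smallskip
\noindent\textbf{Part (b).} Let $\cP$ be a partition that occurs infinitely often in $(\cP_t)$. Since $Z_t\to0$, we have $\Gamma(z,\cP)=0$. Since $S_t\to0$ and the $d_y$ are bounded, every $\phi_y$ tends to zero. Passing to the limit in \eqref{eq:gain} along the times with $\cP_t=\cP$ gives \eqref{eq:stable}. So $(z,\cP)$ is $b$-stable. After some finite time $T$, only such partitions occur. Proposition~\ref{pr:local} gives the remaining assertions.

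\smallskip
\noindent\textbf{Part (c).} Suppose that a point $y$ has labels $k$ and $\ell\ne k$ at two times from $T$ on. Adding the two instances of \eqref{eq:stable} gives $z^k=y=z^\ell$. Hence $\cP_t^k$ is constant for $t\ge T$ if $z^k$ differs from the other heads. For each integer $t_0$, form the process that uses the same coins and matrices but omits step (i) from $t_0$ on. Almost surely, the conclusion of Lemma~\ref{lm:frozen} holds for all of these countably many processes. Block $k$ of the actual process coincides with block $k$ of the one with $t_0=T$. It therefore converges at the stated rate, and its limit is $z^k$ by (a).
\end{proof}

\section{Cost of the Limit and Number of Iterations}\label{sec:bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:cost}}]
Under the standard initialization, $\Psi_0\le\cF(z_0)$ and $\Pi x(0)=0$. By \eqref{eq:selfbound} with $n=B$, we have $B\|s_m(0)\|^2\le\cH(z_0,\cC_m(0))$, and so $B\|s(0)\|_0^2\le\tau\cF(z_0)$. Therefore
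\[
V_0\le(1+\theta\tau)\cF(z_0)\le(1+\alpha)\cF(z_0).
\]
The bound on the residuals now follows from \eqref{eq:sum}. By Theorem~\ref{th:exact} and $Z_t\to0$, almost surely $\Psi_t\to\cF(z)$. Since $0\le\Psi_t\le V_t$, Fatou's lemma gives $\E\cF(z)\le\liminf_t\E V_t\le V_0$.
\end{proof}

For Theorem~\ref{th:rounds}, we show that a small residual forces an iteration to be good. A point may lie arbitrarily close to a cluster boundary. The gap between the margins $b/2$ and $b$ ensures that the residual detects it anyway.

\begin{lemma}\label{lm:gap}
In the setting of Theorem~\ref{th:rounds}, if iteration $t$ is not good, then $R_t\ge b^4\delta^2/(102400\,\nu)$.
\end{lemma}

\begin{proof}
We drop the index $t$. Since $\Gamma(c,\cP)=0$, there are $y\in\cP^k$ and $\ell\ne k$ with
\begin{equation}\label{eq:viol}
(1+\tfrac b2)\|y-c^k\|^2>(1-\tfrac b2)\|y-c^\ell\|^2 .
\end{equation}

\noindent\textbf{Claim.} The point $y$ can be chosen so that $D^2:=\|y-c^k\|^2+\|y-c^\ell\|^2\ge b^2\delta^2/128$.

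If $\|c^k-c^\ell\|>b\delta/8$, this follows from $D^2\ge\frac12\|c^k-c^\ell\|^2$. Suppose that $\|c^k-c^\ell\|\le b\delta/8$. By \eqref{eq:viol}, $y\ne c^k$, so $\cP^k$ contains two unequal points. One of them, $y'$, satisfies $\|y'-c^k\|\ge\delta/2$. Then $\|y'-c^\ell\|\le(1+\frac b4)\|y'-c^k\|$. Since $(1-\frac b2)(1+\frac b4)^2<1+\frac b2$, the point $y'$ also satisfies \eqref{eq:viol}. Replacing $y$ by $y'$ proves the claim.

\smallskip
Let $m$ be the agent that holds $y$. Block $j$ of $\Gamma(\bx,\cP)$ equals $|\cP^j|(\bx^j-c^j)$, and $\bx^j=c^j$ when $\cP^j$ is empty. Hence $\|\bx-c\|^2\le\nu Z$, and
\[
\|x_m-c\|^2\le2X/B+2\nu Z\le2\nu R .
\]
If $\|x_m-c\|>bD/20$, it follows that $R\ge b^2D^2/(800\nu)$.

Suppose instead that $\|x_m-c\|\le bD/20$. Let $w=(c^k-y,\,c^\ell-y)$ and $w'=(x_m^k-y,\,x_m^\ell-y)$, so that $\|w\|=D$ and $\|w'-w\|\le bD/20$. Consider the quadratic form $Q(u_1,u_2)=(1+b)\|u_1\|^2-(1-b)\|u_2\|^2$. By \eqref{eq:viol}, $Q(w)>bD^2/2$. Moreover,
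\[
|Q(w')-Q(w)|\le(1+b)\|w'-w\|\big(2D+\|w'-w\|\big)\le bD^2/4 .
\]
Thus $\phi_y\ge Q(w')\ge bD^2/4$. The target chosen in step (i) is a nearest head other than $x_m^k$, so $d_y^2\le\|w'\|^2\le2D^2$. Therefore $R\ge S\ge\frac{bD^2}4\cdot\frac b8\ge b^2D^2/(800\nu)$.

In both cases, the claim gives the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rounds}}]
By Lemma~\ref{lm:gap}, the number of iterations that are not good is at most $102400\,\nu b^{-4}\delta^{-2}\sum_tR_t$. Take expectations and apply Theorem~\ref{th:cost}. If the initial heads lie in the convex hull of $\cD$, then $\cF(z_0)\le\nu\operatorname{diam}(\cD)^2$, which gives the last assertion.
\end{proof}

\section{Conclusions}

A single-loop algorithm with constant parameters can find exact local minima of the clustering cost over a time-varying network. Its limit nearly preserves the cost guarantee of the seeding. For the $K$-means loss, it reaches the partition of a local minimum in expected time polynomial in the problem size, the mixing time and the spread.

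Kar and Swenson also suggested computing minima in the sense of Hartigan. Our limits satisfy Hartigan's inequality only with the smaller coefficient $b$, and reaching the full condition in a single loop remains open. It would also be of interest to exclude empty clusters, to allow mixing matrices that are only column stochastic, and to lower the exponent in Theorem~\ref{th:rounds}.

\section*{Appendix A}
\noindent\textbf{List of Symbols.}
\begin{itemize}
\item $M$, $N$, $K$: the numbers of agents, data points and clusters.
\item $B$, $\nu=MB$: upper bounds on the local and total sample sizes.
\item $f_y$, $g_y$: the loss of the point $y$ and half its gradient.
\item $\cF$, $\cH$, $\Gamma$: the centralized cost, the cost for a given partition, and half the gradient of the latter.
\item $W_t$, $\tau$, $\|\cdot\|_t$: the mixing matrices, the mixing time and the seminorm \eqref{eq:tnorm}.
\item $\alpha$, $\eta=\alpha/20$, $b$: the step size, the reassignment rate and the margin.
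\item $x_m$, $s_m$, $\cC_m$: the heads, tracking variable and partition of agent $m$.
\item $\bx_t$, $\cP_t$, $c_t$: the average heads, the joint partition and its centroids.
\item $R_t$, $V_t$: the residual \eqref{eq:res} and the Lyapunov function \eqref{eq:V}.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{KS} S.~Kar and B.~Swenson. Clustering with distributed data. arXiv:1901.00214, 2019.

\bibitem{ABJK} A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c and S.~Kar. A unified framework for center-based clustering of distributed data. arXiv:2402.01302, 2024.

\bibitem{A26} A.~Armacki, H.~Sharma, D.~Bajovi\'c, D.~Jakoveti\'c, M.~Chakraborty and S.~Kar. Distributed gradient clustering: convergence and the effect of initialization. arXiv:2603.20507, 2026.

\bibitem{GTV} Federated $k$-means over networks. arXiv:2510.09718, 2025.

\bibitem{FCG} P.~A.~Forero, A.~Cano and G.~B.~Giannakis. Distributed clustering using wireless sensor networks. \emph{IEEE Journal of Selected Topics in Signal Processing}, 5(4), 2011.

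\bibitem{LMT} M.~Li, M.~R.~Metel and A.~Takeda. Modified $K$-means algorithm with local optimality guarantees. In \emph{ICML}, 2025. arXiv:2506.06990.

\bibitem{OSH} G.~Oliva, R.~Setola and C.~N.~Hadjicostis. Distributed $k$-means algorithm. arXiv:1312.4176, 2013.

\bibitem{ROHJ} A.~I.~Rikos, G.~Oliva, C.~N.~Hadjicostis and K.~H.~Johansson. Distributed finite time $k$-means clustering with quantized communication and transmission stopping. arXiv:2207.08232, 2022.

\bibitem{BEL} M.-F.~Balcan, S.~Ehrlich and Y.~Liang. Distributed $k$-means and $k$-median clustering on general topologies. In \emph{NIPS}, 2013.

\bibitem{AV06} D.~Arthur and S.~Vassilvitskii. How slow is the $k$-means method? In \emph{Symposium on Computational Geometry}, 2006.

\bibitem{HS} S.~Har-Peled and B.~Sadri. How fast is the $k$-means method? \emph{Algorithmica}, 41(3), 2005.

\bibitem{DS} P.~Di~Lorenzo and G.~Scutari. NEXT: in-network nonconvex optimization. \emph{IEEE Transactions on Signal and Information Processing over Networks}, 2(2), 2016.

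\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem{QL} G.~Qu and N.~Li. Harnessing smoothness to accelerate distributed optimization. \emph{IEEE Transactions on Control of Network Systems}, 5(3), 2018.

\bibitem{BFG} P.~Berenbrink, T.~Friedetzky, L.~A.~Goldberg, P.~W.~Goldberg, Z.~Hu and R.~Martin. Distributed selfish load balancing. \emph{SIAM Journal on Computing}, 37(4), 2007.

\bibitem{TV} M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. In \emph{AISTATS}, 2010.

\bibitem{RS} E.~Raff and M.~Slawinski. A batched Hartigan's $k$-means clustering. arXiv:2611.01207, 2026.

\bibitem{Hog} Hogwild Hartigan $k$-means clustering. arXiv:2612.24756, 2026.

\bibitem{AV07} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{SODA}, 2007.

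\end{thebibliography}

\end{document}
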